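# The size of conic formulations of "optimality-equivalent" relaxations

Claude

*Autonomous unpublished manuscript*

**Abstract** Ben-Ameur and Neto characterized the relaxations that preserve optimal solutions by means of sets $S_f$, obtained by loosening each valid inequality of a convex set $S$ by a function $f$ of its angle with the objective. They formulated $S_f$ for two kinds of functions. We determine which functions lead to small formulations with semidefinite and three-dimensional cones. Under a finiteness condition, satisfied by continuous semialgebraic functions and positive powers, there are three cases. In the first, the relaxation increases the size at most linearly. In the second, quadratic size suffices for polytopes given by inequalities, but polynomial size does not for polytopes given by vertices. In the third, some simplices require exponential size. For every continuous $f$, we also find the threshold for approximating $S_f$ when $S$ is given by vertices, leaving only the borderline case open. The lower bounds use a recent theorem of Pelleriti and Pokutta.

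**Keywords** Convex relaxation · Extended formulation · Convex geometry

## 1 Introduction

A relaxation is useful when it loses little and can be written down concisely. Ben-Ameur and Neto [3] described the relaxations that lose nothing. Let a linear objective with unit vector $c$ be maximized over a compact convex set $S$. Add $f(1-\pi^\top c)$ to the right-hand side of every valid inequality with unit normal $\pi$, and call the resulting set $S_f$. They proved that a compact set containing $S$ has the same optimal solutions exactly when it lies in some $S_f$ with $\liminf_{\epsilon\to0+}f(\epsilon)/\sqrt\epsilon=0$.

Even for a polytope, $S_f$ is defined by infinitely many inequalities. In [3] they are reduced to a second-order cone program when $f(\epsilon)=\lambda\epsilon$, and to a small polynomial program when $f(\epsilon)=\lambda\epsilon^2$. We ask for which functions $f$ a small convex formulation exists. To our knowledge, no other function has been treated. The question is also related to cut selection, where parallelism with the objective is a common criterion with little theory behind it [5].

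The difficulty is that prescribing the angle of an inequality is a nonconvex condition on its multipliers. Such conditions are familiar in global optimization. Removing an open convex set from a polytope leaves a set with a polyhedral convex hull [7]. The convex hull of a quadratic equation over a polytope has a second-order cone formulation of exponential size [14], and the envelopes of certain ray-concave functions are known [2]. On the other hand, one negative eigenvalue makes quadratic programming NP-hard [10,12], and the maximum norm over a polytope is hard to approximate within any constant [4].

Unconditional lower bounds on formulations come from factorizations of slack matrices [6,17]. For semidefinite formulations they were obtained in [9] and recently strengthened in [8,13]. We take one hard matrix from [13] and show when it can be placed inside $S_f$.

For functions with finitely many smooth pieces, in a sense made precise below, the answer depends only on the signs of two differential expressions in $f$. It also depends on how $S$ is given. For $f(\epsilon)=\lambda\epsilon^p$ with $\lambda,p>0$, polynomial size suffices for all polytopes given by inequalities exactly when $p\ge1/2$. For polytopes given by vertices, it suffices exactly when $1/2\le p\le2$. Thus the two examples of [3] are the only positive integer powers that always preserve small extended formulations.

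Section 2 fixes the model and introduces three types of functions. Section 3 collects the tools. The classification and the approximation threshold are proved in Sect. 4 and illustrated in Sect. 5. Section 6 lists what remains open.

## 2 Notation and first examples

Throughout, $S\subset\mathbb R^n$ is nonempty, compact and convex, $h_S$ is its support function, $\|c\|=1$, and $f:[0,2]\to\mathbb R_+$ is continuous. Put $G(\pi)=\|\pi\|f(1-\pi^\top c/\|\pi\|)$ and $G(0)=0$. Then
$$S_f=\{x:\ \pi^\top x\le h_S(\pi)+G(\pi)\ \text{ for all }\pi\in\mathbb R^n\}.$$
Suppose that $S=\{x:Ax\le b\}$ has $m$ inequalities, so that $n<m$. Let $\Sigma$ be the standard simplex of $\mathbb R^m$. By linear programming duality, $x\in S_f$ if and only if $y=Ax-b$ satisfies
$$y^\top\alpha\le G(A^\top\alpha)\tag{1}$$
for every $\alpha\in\Sigma$. We call $A^\top\alpha$ the *normal* of $\alpha$.

A *formulation* of a set $T$ writes it as an affine image of an affine section of
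$$\mathbb R^j\times\mathbb S^q_+\times K_1\times\dots\times K_k,$$
where $\mathbb S^q_+$ is the positive semidefinite cone of order $q$ and the $K_i$ are closed convex cones of dimension at most three. Its *size* is $q+k$, and $\operatorname{xc}(T)$ is the least size. The model includes linear, second-order, power cone, exponential cone and semidefinite programs.

Sizes add under intersections and Minkowski sums, and do not grow under affine images or preimages. A closed convex planar set has size at most one. A constraint $\|w\|\le\rho$ with $w\in\mathbb R^n$ has size at most $n$, and a polytope with $m$ vertices has size at most $m$. Implicit constants may depend on the tolerance functions, but not on $S$, $c$ or $n$.

Write $\pi=(w,t)$, where $t=\pi^\top c$ and $w$ is the component orthogonal to $c$. For $\tau=\pm1$ and $r\ge0$, define the *profile*
$$\phi_\tau(r)=\frac{f(\epsilon)}{|1-\epsilon|},\qquad\text{where }\ \epsilon=1-\frac{\tau}{\sqrt{1+r^2}}.$$
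Then $G(w,\tau)=\phi_\tau(\|w\|)$. Where $f$ is twice differentiable, put
$$\kappa_1=f+(1-\epsilon)f',\qquad\kappa_2=\kappa_1+\epsilon(2-\epsilon)f''.$$
Differentiation gives
$$\phi_\tau'(r)=r(1+r^2)^{-1/2}\kappa_1(\epsilon),\qquad\phi_\tau''(r)=(1+r^2)^{-3/2}\kappa_2(\epsilon).\tag{2}$$

We call $f$ *tame* if finitely many points cut $[0,2]$ into open pieces on which $f$ is $C^2$ and each of $\kappa_1,\kappa_2$ has constant sign, possibly zero. Continuous semialgebraic functions and positive powers are tame. A tame function has

- *type I* if $\kappa_1\ge0$ and $\kappa_2\ge0$ on every piece;
- *type II* if $\kappa_1<0$ on some piece, and no piece has $\kappa_1>0>\kappa_2$;
- *type III* if $\kappa_1>0>\kappa_2$ on some piece.

These cases are exhaustive because, by (2), $\kappa_2$ vanishes on any piece where $\kappa_1$ does.

For example, $\epsilon$, $\epsilon^2$ and $\min(\epsilon,1/4)$ have type I, while $\epsilon^3$ has type II. The function $\epsilon/(1+4\epsilon)$ has type III, since $\kappa_1(1/4)=5/16$ and $\kappa_2(1/4)=-1/8$. All five give optimality-equivalent relaxations.

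Finally, define $\bar f\ge f$ by
$$\bar f(1-t)=\max\{f(1-\lambda t)/\lambda:\ \lambda\ge1,\ \lambda|t|\le1\},\qquad -1\le t\le1.$$
Its profiles are the running maxima $r\mapsto\max_{[0,r]}\phi_\tau$. Hence it is continuous for $t\neq0$. Continuity at $t=0$ follows by treating $\lambda\le|t|^{-1/2}$ and $\lambda>|t|^{-1/2}$ separately.

## 3 Preliminary results

The *psd rank* of a nonnegative matrix $M$ is the least $q$ such that $M_{ij}=\operatorname{tr}(U_iV_j)$ with $U_i,V_j\in\mathbb S^q_+$. It is subadditive. We write $M+\delta$ for the matrix obtained by adding $\delta$ to each entry. The first lemma adapts the factorization argument of [6,17] to our model.

**Lemma 3.1** *Let $T\neq\emptyset$ have a formulation of size $s$.*

*(i) The set of pairs $(\pi,\pi_0)$ such that $\pi^\top x\le\pi_0$ is valid for $T$ has a formulation of size at most $s+1$.*

*(ii) Let $M$ be the matrix of slacks of finitely many points of $T$ in finitely many valid inequalities. If its entries lie in $[0,1]$ and $0<\delta\le1$, then $M+\delta$ has psd rank $O((s+1)^4/\delta^3)$.*

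*Proof* Write $T=\psi(\mathcal K\cap\mathcal L)$. Replace $\mathcal K$ by its smallest face containing $\mathcal K\cap\mathcal L$, and work in the span of this face. The face is a product of the same kind and of no greater size, and $\mathcal L$ now meets its interior. By conic duality, $\pi^\top x\le\pi_0$ is valid exactly when there are $\lambda_0\ge0$ and $\lambda\in\mathcal K^*$ with
$$\pi_0-\pi^\top\psi(v)=\lambda_0+\langle\lambda,v\rangle\quad\text{for all }v\in\mathcal L.$$
This is a linear system in $(\pi,\pi_0,\lambda_0,\lambda)$, which proves (i).

The same identity gives $M=M'+M_0+\dots+M_k$, where $M'$ has psd rank at most $q$ and each $M_i$ is nonnegative of rank at most three. All entries lie in $[0,1]$.

Choose a basis of maximum volume among the rows of $M_i$. By Cramer's rule, every row has coordinates in $[-1,1]$ in this basis. Cover the coordinate cube by a grid of mesh $1/H$. Each row is a convex combination of the corners of its cell, and these corners represent vectors with entries at least $-3/H$. So $M_i+3/H$ is a sum of at most $(2H+1)^3$ nonnegative matrices of rank one. Take $H=\lceil3(k+1)/\delta\rceil$, sum over $i$, and add a constant matrix to complete the shift. □

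We next split the normals according to their angle with $c$. Fix $\tau$ and $0\le r_1\le r_2\le\infty$ with $r_1$ finite. Put
$$O_r=\{(w,t):\|w\|<r\tau t\},\qquad L=\{(w,t):\tau t\ge0,\ \|w\|\le r_2\tau t\},$$
where $L$ is the half-space $\tau t\ge0$ if $r_2=\infty$. With $O=O_{r_1}$, the closed set $Z=L\setminus O$ is a *zone*.

The zone is *rising* if $\phi_\tau$ is convex and nondecreasing between $r_1$ and $r_2$. It is *falling* if $r_1<r_2$ and $\phi_\tau$ is nonincreasing there. Zones with $r_1=r_2$ are rising. We also count the hyperplane $t=0$ as a rising zone, with $L=Z$ and $O=\emptyset$.

For a rising zone, define
$$G_Z=G\ \text{ on }Z,\qquad G_Z(w,t)=\phi_\tau(r_1)\tau t\ \text{ on }O,\qquad G_Z=+\infty\ \text{ outside }L.$$
This function is closed, convex and positively homogeneous. For the hyperplane this is clear. Otherwise, $G_Z$ is continuous on $L$, and for $\tau t>0$ it is the perspective of the convex function $\phi_\tau(\max(r_1,\|w\|))$ on $\|w\|\le r_2$.

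Moreover, $G_Z$ depends only on $(\|w\|,t)$ and is nondecreasing in $\|w\|$. Its epigraph is therefore described by a constraint $\|w\|\le\rho$ and one three-dimensional cone.

The next proof combines the reverse convexity argument of [7] with a decomposition idea that Santana and Dey [14] use and attribute to Tawarmalani and Richard.

**Lemma 3.2** *Let $Z$ be a rising zone and $A$ any $m\times n$ matrix. The set of $y$ satisfying (1) for all $\alpha\in\Sigma$ with normal in $Z$ has a formulation of size $O(m^2+n)$, with an absolute constant.*

*Proof* Let $\Gamma=\{\alpha\in\Sigma:A^\top\alpha\notin O\}$. Through each point of $\Gamma$ passes a hyperplane missing the open convex set $\{\alpha:A^\top\alpha\in O\}$. The vertices of its intersection with $\Sigma$ lie in $\Gamma$ and on edges of $\Sigma$. Keeping the two extreme points of $\Gamma$ on each edge, we see that $\operatorname{conv}\Gamma$ is a polytope with at most $m^2$ vertices. Hence
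$$\mathcal E=\{(\alpha,z):\ \alpha\in\operatorname{conv}\Gamma,\ z\ge G_Z(A^\top\alpha)\}$$
has size $O(m^2+n)$. If it is empty, there is no constraint on $y$. Otherwise, by Lemma 3.1(i), it suffices to show that the required inequalities hold exactly when $y^\top\alpha\le z$ is valid for $\mathcal E$.

Validity clearly implies them. Conversely, assume that they hold and let $(\alpha,z)\in\mathcal E$. Only the case $A^\top\alpha\in O$ needs an argument. Write $\alpha=\sum\lambda_j\alpha_j$ as a convex combination of points of $\Gamma$. Choose $s_j\in(0,1]$ so that $\alpha'_j=\alpha+s_j(\alpha_j-\alpha)$ has its normal in $\partial O\subseteq Z$.

Since $\sum(\lambda_j/s_j)(\alpha_j'-\alpha)=0$, the point $\alpha$ is a convex combination of the $\alpha_j'$. Each of these satisfies (1), and $G_Z$ is linear on the closure of $O$. Thus $y^\top\alpha\le G_Z(A^\top\alpha)\le z$. □

Inside a falling zone, it is enough to combine two rows at a time.

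**Lemma 3.3** *Suppose that $y$ violates (1) for some $\alpha\in\Sigma$ with normal in a falling zone $Z$. Then it violates (1) for a point of $\Sigma$ that has at most two nonzero entries or has its normal in $\partial L$.*

*Proof* We may assume that $A^\top\alpha=(w,t)$ is interior to $L$. Put $r=\|w\|/|t|$ and
$$\Lambda(\beta)=y^\top\beta-\phi_\tau(r)\,\tau\,c^\top A^\top\beta.$$
Then $\Lambda(\alpha)>0$. Let $\Sigma'=\{\beta\in\Sigma:\Lambda(\beta)=\Lambda(\alpha)\}$. By monotonicity and continuity, $G(\pi)\le\phi_\tau(r)\tau c^\top\pi$ on $L\setminus O_r$. So every point of $\Sigma'$ with normal in $L\setminus O_r$ gives a violated inequality.

The set $O_r$ is convex and does not contain $A^\top\alpha$. Hence some vertex $\beta$ of $\Sigma'$ has its normal outside $O_r$. This vertex has at most two nonzero entries, so we are done if $A^\top\beta\in L$. Otherwise, some point of $[\alpha,\beta]$ has its normal in $\partial L\subseteq L\setminus O_r$. □

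For the lower bounds, we need to control $S_f$ using only a prescribed set of normals.

**Lemma 3.4** *Let $\Pi$ be a polytope in the hyperplane $t=\tau$, and let $C=\{x:\pi^\top x\le0\text{ for all }\pi\in\Pi\}$. Suppose that finitely many points $x_u$ satisfy $\pi^\top x_u<G(\pi)$ on $\Pi$. Then there is a bounded set $C_0\subseteq C$ such that all $x_u$ lie in $S_f$ whenever $S\supseteq C_0$.*

*Proof* Take $C_0=\{x\in C:\|x\|\le R\}$. The polar decomposition of $\pi$ gives $h_S(\pi)\ge R\,d(\pi,\operatorname{cone}\Pi)\geq 0$. It remains to consider the unit vectors $\pi$ with $\pi^\top x_u\ge G(\pi)$ for some $u$. They form a compact set disjoint from the closed set $\operatorname{cone}\Pi$. For large $R$, they all satisfy $h_S(\pi)\ge\max_u\|x_u\|$. □

Consider a system of linear equations over $\mathbb F_2$ with a fixed left-hand side. For a right-hand side $u$ and an assignment $z\in\{0,1\}^N$, let $u(z)$ be the fraction of violated equations. We use Main Theorem 2 of the preprint [13], with its parameter $\Delta=1/3$, in its slack matrix form.

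**Theorem 3.5** (Pelleriti and Pokutta [13]) *There is an integer $D$ with the following property. For every sufficiently large multiple $N$ of three, there is a left-hand side with $N$ variables, three variables per equation and $D$ equations per variable, and a set $U$ of right-hand sides, such that:*

*(i) $u(z)\ge1/3$ for all $u\in U$ and all $z$;*

*(ii) for each fixed $0<\delta\le1/3$, the matrix $(u(z)-\delta)_{u,z}$ has psd rank $2^{\Omega(N)}$.*

Fix such a system. A *pattern* $B$ consists of three literals, one on each variable of an equation. Let $P$ be the polytope of vectors $\mu$ with entries in $[0,1]$, indexed by literals and patterns, such that
$$\mu_\ell+\mu_{\bar\ell}=1,\qquad\mu_B\ge1-\sum_{\ell\in B}\mu_{\bar\ell}.$$
It has $O(N)$ variables and constraints. For each equation, sum $\mu_B$ over the four patterns that violate it, and let $u(\mu)$ be the average of these sums. The vector $\mu^z$ of truth values under $z$ lies in $P$, and $u(\mu^z)=u(z)$. We write $\mu_i$ for the entry of the $i$th positive literal and put $\sigma_i=\mu_i(1-\mu_i)$.

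**Lemma 3.6** *For $u\in U$ and $\mu\in P$, we have $u(\mu)\ge\frac13-\frac6N\sum_i\sigma_i$.*

*Proof* Round the $\mu_i$ to a nearest assignment $z$. A false literal on variable $i$ has value at most $2\sigma_i$. So an equation violated by $z$ contributes at least $1-2\sum\sigma_i$, the sum running over its three variables. The other equations contribute at least zero. Average over the $DN/3$ equations and use $u(z)\ge1/3$. □

## 4 Main results

We start with the constructions.

**Proposition 4.1** *If $f$ has type I, then $\operatorname{xc}(S_f)=O(\operatorname{xc}(S)+n)$.*

*Proof* By (2), finitely many rising zones cover $\mathbb R^n$. Both profiles are nondecreasing, so $G_Z\ge G$ for each zone, and $G=\min_ZG_Z$. Let $K_Z$ be the closed convex set with support function $G_Z$. Then
$$S_f=\bigcap_Z(S+K_Z).$$
Each $K_Z$ is invariant under the orthogonal maps fixing $c$. It is thus described by one norm constraint and a planar section, and has size $O(n)$. □

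**Proposition 4.2** *Let $S$ be a polytope given by $m$ inequalities. If $f$ has type I or II, then $\operatorname{xc}(S_f)=O(m^2)$. If $f$ is semialgebraic, of any type, then $\operatorname{xc}(S_f)=O(m^22^m)$.*

*Proof* Let $f$ be tame. For each $\tau$, cut $[0,\infty)$ at $0$ and at the points corresponding to ends of pieces. Call $\pi=(w,t)$ *exceptional* if, for some $\tau$, we have $\tau t>0$ and $\|w\|/|t|$ lies in one of the resulting open intervals with $\phi_\tau'>0>\phi_\tau''$. Every other interval gives a rising or a falling zone. Add to these zones the hyperplane $t=0$ and the zones $r_1=r_2$ at all cut points. For each falling zone, $\partial L$ is then one of our rising zones.

Let $W$ be the set of $y$ satisfying (1) whenever $\alpha$ has its normal in one of these rising zones or has at most two nonzero entries. For each pair of indices, the latter inequalities define a closed convex planar set. By Lemma 3.2, $W$ has size $O(m^2+n)$, with a constant depending only on the number of pieces. By Lemma 3.3, every $y\in W$ satisfies (1) whenever the normal is not exceptional. For types I and II there are no exceptional vectors, so $S_f=\{x:Ax-b\in W\}$.

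Now let $f$ be semialgebraic, and discard any zero rows of $A$. For a nonempty set $J$ of rows, let $V$ be their span. Write the projection of $c$ on $V$ as $\nu c_V$, with $c_V\in V$ a unit vector and $\nu\in[0,1]$. The restriction $G|_V$ has the same form as $G$, with axis $c_V$ and function
$$f_\nu(\epsilon)=f(1-\nu+\nu\epsilon).$$
These functions and their expressions $\kappa_1,\kappa_2$ form semialgebraic families, so their numbers of pieces are bounded independently of $\nu$. Apply the construction above inside $V$ to the rows in $J$. This gives a set $W_J\subseteq\mathbb R^J$ of size $O(m^2)$. If $V$ is a line, then $w=0$ and no vector is exceptional.

We claim that $x\in S_f$ exactly when $y_J\in W_J$ for all $J$. Necessity is clear. Suppose that $x\notin S_f$. Let $\alpha$ maximize $y^\top\alpha-G(A^\top\alpha)$ on $\Sigma$, with value $\vartheta>0$, support $J$ and normal $\pi$. By homogeneity,
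$$G(A^\top\beta)\ge y^\top\beta-\vartheta\sum_i\beta_i\qquad(\beta\ge0),$$
with equality at $\alpha$. Hence $G(\pi+v)+G(\pi-v)\ge2G(\pi)$ for all small $v\in V$. If $\pi=(w,t)$ were exceptional for $G|_V$, this would fail for $v$ parallel to $(w,0)$. So $\pi$ is not exceptional, and $y_J\notin W_J$. □

We turn to the two obstructions. The first is local: the increase of the profile acts as a penalty enforcing linear equations, while its concavity supplies one negative square. The use of geometric weights to enforce integrality with a single square follows [10,12].

**Proposition 4.3** *If $f$ has type III, there are simplices $S$ of arbitrarily large dimension $n$ with $\operatorname{xc}(S_f)\ge2^{\Omega(n)}$.*

*Proof* For $\mu\in P$, put $\xi_i=4\sum_{j<i}5^{j-i}\mu_j\in[0,1]$. Introduce variables $\zeta_i\in[0,1]$ with $\zeta_i\ge\mu_i+\xi_i-1$, and the linear functions
$$X=\sum_{i=1}^N5^i\mu_i,\qquad Y=\sum_{i=1}^N25^i(\mu_i+\zeta_i/2).$$
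We have $\mu_i\xi_i-\zeta_i\le\min\{\mu_i\xi_i,(1-\mu_i)(1-\xi_i)\}\le\sigma_i$. Therefore
$$Y-X^2=\sum_i25^i\Big(\sigma_i-\frac{\mu_i\xi_i-\zeta_i}{2}\Big)\ge\frac12\sum_i25^i\sigma_i.$$
With Lemma 3.6, this gives $u+Y-X^2\ge1/3$ for every $u\in U$.

After adding slack variables, the enlarged polytope has the form $Q=\{\omega\in\mathbb R^d_+:E(\omega)=0\}$. Here $E$ is affine with $O(N)$ components, and $d=O(N)$. Each assignment $z$ gives a point $\omega^z\in Q$, with $\mu=\mu^z$ and $\zeta_i=\mu_i\xi_i$, at which $Y=X^2$.

Choose a simplex $\Delta=\{\omega\ge0:\sum\omega_i\le R_0\}$ containing $Q$. By compactness, there is $M>0$ such that
$$u+Y-X^2+M\|E\|^2\ge3/10\quad\text{on }\Delta,\ \text{ for all }u\in U.\tag{3}$$

By (2), there are $\tau$ and $r_0>0$ such that $\phi=\phi_\tau$ is $C^2$ near $r_0$, with $d_1=\phi'(r_0)>0$ and $d_2=-\phi''(r_0)>0$. For $s>0$, define $\pi(\omega)=(w(\omega),\tau)$ by
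$$w(\omega)=\Big(r_0+sX(\omega),\ \ s\sqrt{Mr_0d_2/d_1}\;E(\omega),\ \ s^2\omega\Big).$$
The ambient dimension is $n=\Theta(N)$. Uniformly on $\Delta$,
$$\|w\|=r_0+sX+s^2\frac{Md_2}{2d_1}\|E\|^2+o(s^2).$$
Put $\nu=s^2d_2/2$. For small $s$, Taylor's formula gives
$$G(\pi(\omega))=\phi(r_0)+sd_1X+\nu\big(M\|E\|^2-X^2+e(\omega)\big),\qquad|e(\omega)|<1/10.$$

Since $s^2\omega$ and $\tau$ are among the coordinates of $\pi(\omega)$, every affine function of $\omega$ is a linear function of $\pi(\omega)$. Choose $x_u$ such that
$$\pi(\omega)^\top x_u=\phi(r_0)+sd_1X-\nu(u+Y-1/5).$$
By (3), on $\Delta$ we have
$$G(\pi(\omega))-\pi(\omega)^\top x_u=\nu\big(u+Y-X^2+M\|E\|^2-1/5+e(\omega)\big)>0.\tag{4}$$

Apply Lemma 3.4 to $\Pi=\pi(\Delta)$. The vertices of $\Pi$ are linearly independent, so in suitable linear coordinates $C=\{x:x_i\le0\text{ for }i\le d+1\}$. Add the constraints $x_i\le R$ for $i>d+1$ and $\sum_ix_i\ge-R$. For large $R$, this gives an $n$-dimensional simplex $S$ with $C_0\subseteq S\subseteq C$.

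All $x_u$ lie in $S_f$. Since $S\subseteq C$, the inequalities
$$\pi(\omega^z)^\top x\le G(\pi(\omega^z))+\nu\big(1/10-e(\omega^z)\big)$$
are valid for $S_f$. By (4), the slack of $x_u$ is $\nu(u(z)-1/10)$. Divide by $\nu$, and apply Lemma 3.1(ii) and Theorem 3.5, both with $\delta=1/20$. □

The second obstruction survives approximation. A profile may drop after an arbitrarily narrow peak, so we need an arbitrarily large gap in norm between integral points and points that violate few equations. We obtain it from a Sherali–Adams lift [16] by repeated conditioning, an idea familiar from the rounding of hierarchies [1].

**Proposition 4.4** *Let $f\le g$ be continuous, with $g(\epsilon)<\bar f(\epsilon)$ for some $\epsilon$. There is $\gamma>0$ such that, for arbitrarily large $m$, some polytope $S\subset\mathbb R^n$ with at most $m$ vertices and $n\le m$ satisfies*
$$\operatorname{xc}(T)\ge2^{m^\gamma}\quad\text{whenever }S_f\subseteq T\subseteq S_g.$$

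*Proof* Since $\bar f(1)=f(1)$, the given $\epsilon$ differs from $1$. So there are $\tau$ and $0\le r_1<r_2<\infty$ such that the corresponding profiles $\phi$ of $f$ and $\psi$ of $g$ satisfy $\phi(r_1)>\psi(r_2)$. Fix $v$ strictly between these two values. Choose $\eta\in(0,1/2)$ such that
$$\phi(r)>v\quad\text{whenever }r_1^2\le r^2\le r_1^2+2\eta(r_2^2-r_1^2).\tag{5}$$
Finally, choose $k\ge3$ with $(8/9)^{k-2}\le\eta$. None of these choices depends on $N$.

Let $P_k$ be the polytope of nonnegative vectors $(\mu_I)$, indexed by multisets of at most $k$ literals, such that
$$\mu_\emptyset=1,\qquad\mu_{I+\ell}+\mu_{I+\bar\ell}=\mu_I\quad(|I|<k).$$
The vector $\mu^z$ of truth values of the conjunctions lies in $P_k$. Define $\chi_j(\mu)=N^{-j}\sum_I\mu_I^2$, where $I$ runs over all *sequences* of $j$ literals. Then $1=\chi_0\ge\chi_1\ge\dots\ge\chi_k$, and $\chi_k(\mu^z)=1$. We claim that
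$$\chi_k(\mu)\le\eta+3u(\mu)\qquad(\mu\in P_k,\ u\in U).\tag{6}$$

Suppose that $|I|\le k-3$ and $\mu_I>0$. The numbers $\mu^I_\ell=\mu_{I+\ell}/\mu_I$ and $\mu^I_B=\mu_{I+B}/\mu_I$ form a point of $P$, because the defining equations and nonnegativity give $\mu_I-\mu_{I+B}\le\sum_{\ell\in B}\mu_{I+\bar\ell}$. By Lemma 3.6,
$$\frac1N\sum_\ell(\mu_\ell^I)^2=1-\frac2N\sum_i\sigma_i(\mu^I)\le\frac89+\frac13u(\mu^I).$$
Multiply by $N^{-j}\mu_I^2$ and sum over sequences of length $j\le k-3$. Since $\mu_I^2\le\mu_I$ and $N^{-j}\sum_I\mu_{I+B}=\mu_B$, we obtain
$$\chi_{j+1}\le\tfrac89\chi_j+\tfrac13u(\mu).$$
Thus $\chi_k\le\chi_{k-2}\le(8/9)^{k-2}+3u(\mu)$, which proves (6).

Define $\pi(\mu)=(w(\mu),\tau)$ by
$$w(\mu)=\Big(r_1,\ \sqrt{(r_2^2-r_1^2)/N^k}\;(\mu_I)_I\Big),$$
where $I$ runs over sequences of length $k$. Then $\|w\|^2=r_1^2+(r_2^2-r_1^2)\chi_k$. On $P_k$, these coordinates determine all the others linearly. So $\pi$ is injective, and we can choose $x_u$ with
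$$\pi(\mu)^\top x_u=v\big(1-3u(\mu)/\eta\big)\qquad(\mu\in P_k).$$
If $\chi_k(\mu)\le2\eta$, this is at most $v$, which is less than $G(\pi(\mu))$ by (5). Otherwise it is negative by (6). In both cases $\pi(\mu)^\top x_u<G(\pi(\mu))$.

Apply Lemma 3.4 to $\Pi=\pi(P_k)$. This polytope is given by $O(N^k)$ inequalities in dimension $O(N^k)$, so $C$ has $O(N^k)$ generators. Let $S$ be the convex hull of the origin and sufficiently large multiples of these generators. Then $C_0\subseteq S\subseteq C$, and all $x_u$ lie in $S_f\subseteq T$.

Since $\|w(\mu^z)\|=r_2$, the inequality $\pi(\mu^z)^\top x\le\psi(r_2)$ is valid for $S_g$, and hence for $T$. The slack of $x_u$ is
$$\frac{3v}{\eta}\big(u(z)-\delta\big),\qquad\text{where }\ \delta=\frac{\eta\,(v-\psi(r_2))}{3v}\in(0,1/6).$$
Lemma 3.1(ii) and Theorem 3.5, both with $\delta/2$, give $\operatorname{xc}(T)\ge2^{\Omega(N)}$. Any $\gamma<1/k$ will do. □

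For type II, some profile decreases strictly on an interval, so Proposition 4.4 applies with $g=f$. The four propositions therefore give the classification.

**Theorem 4.5** *Let $f$ be tame.*

*(i) If $f$ has type I, then $\operatorname{xc}(S_f)=O(\operatorname{xc}(S)+n)$ for every $S$.*

*(ii) If $f$ has type II, then $\operatorname{xc}(S_f)=O(m^2)$ for every polytope given by $m$ inequalities. However, for some $\gamma>0$ and arbitrarily large $m$, there are polytopes with at most $m$ vertices, in dimension at most $m$, for which $\operatorname{xc}(S_f)\ge2^{m^\gamma}$.*

*(iii) If $f$ has type III, then $\operatorname{xc}(S_f)\ge2^{\Omega(m)}$ for some simplices with $m$ facets and $m$ arbitrarily large. For semialgebraic $f$, this is optimal up to the constant in the exponent.*

Proposition 4.4 has a converse, for which tameness is not needed.

**Theorem 4.6** *Let $f\le g$ be continuous, and consider sets $T$ with $S_f\subseteq T\subseteq S_g$.*

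*(i) If $g>f$ on $[0,2]$, then every polytope given by $m$ inequalities admits such a set of size $O(m^2)$.*

*(ii) If $g>\bar f$ on $[0,2]$, then every $S$ admits such a set of size $O(\operatorname{xc}(S)+n)$.*

*(iii) If $g<\bar f$ at some point, then no bound polynomial in the number of vertices and the dimension holds for all polytopes.*

*Proof* On an interval where a function has the form $1-t\mapsto a_0+a_1t$, we have $\kappa_1=\kappa_2=a_0$. So a piecewise affine function never has type III. Choosing one between $f$ and $g$ proves (i).

For (ii), interpolate $\bar f$ linearly on a fine grid containing $\epsilon=1$. On the two pieces adjacent to this point, $a_0=f(1)\ge0$. On any other piece, the profile is $a_0/|t|\pm a_1$. It agrees at both ends with a nondecreasing profile of $\bar f$, so again $a_0\ge0$. Adding a small positive constant gives a function of type I between $\bar f$ and $g$, and Proposition 4.1 applies.

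Part (iii) follows from Proposition 4.4. □

**Remarks**

- The approximations can often be made optimality-equivalent. If $f(\epsilon)\le\lambda\epsilon^p$ with $1/2<p\le2$, intersect $T$ with $S_{\lambda\epsilon^p}$. This power has type I (see Sect. 5), so the order of the size is unchanged, and [3, Corollary 4.2] applies.
- For semialgebraic $f$ of type I, Proposition 4.1 uses finitely many fixed planar semialgebraic convex sets. Closed sets of this kind are second-order cone representable [15]. So for a polytope $S$, second-order cones suffice.
- For polynomial $f$ of type II, the $O(m^2)$ formulation can be made purely semidefinite. The finitely many cones attached to rising zones are handled by [15]. The constraint for two independent rows says that a trigonometric polynomial of bounded degree is nonnegative on an arc, which has a semidefinite description of bounded size [11]. Two dependent rows give at most three linear inequalities.

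## 5 Further examples

Let $f(\epsilon)=\lambda\epsilon^p$ with $\lambda,p>0$. Then
$$\kappa_1=\lambda\epsilon^{p-1}\big[p-(p-1)\epsilon\big],\qquad\kappa_2=\lambda\epsilon^{p-1}\big[p(2p-1)-(p^2-1)\epsilon\big].$$
Both brackets are affine in $\epsilon$ and equal $2-p$ at $\epsilon=2$. Also, $\kappa_2\ge\kappa_1$ when $p\ge1$. So $f$ has type III for $p<1/2$, type I for $1/2\le p\le2$, and type II for $p>2$.

**Corollary 5.1** *Let $\lambda,p>0$. The sets $S_{\lambda\epsilon^p}$ have formulations of polynomial size for all polytopes given by inequalities if and only if $p\ge1/2$. They have such formulations for all polytopes given by vertices if and only if $1/2\le p\le2$.*

The first integer power not treated in [3] is $f(\epsilon)=\epsilon^3$. Here $\kappa_1<0$ exactly for $\epsilon>3/2$. Among the inequalities making an angle of more than $120^\circ$ with $c$, only combinations of two rows of $A$ are needed. The result is a semidefinite program of size $O(m^2)$.

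For the same function, $\bar f(\epsilon)=\max\{\epsilon^3,8(\epsilon-1)\}$. The difference $\bar f-f$ is largest at $\epsilon=\sqrt{8/3}$, where it equals
$$\delta^*=\frac{32\sqrt6}{9}-8\approx0.709.$$
Let $S$ be given by its vertices, and allow an extra violation $\delta\geq0$ in each inequality of $S_f$ with unit normal. By Theorem 4.6, linear size suffices if $\delta>\delta^*$, while no polynomial bound holds if $\delta<\delta^*$.

The two obstructions are quite different. For $f(\epsilon)=\epsilon/(1+4\epsilon)$, we have $\kappa_1=(1+4\epsilon^2)/(1+4\epsilon)^2>0$, so $\bar f=f$. Exact formulations need exponential size already for simplices. Yet for every fixed $\delta>0$, a set between $S_f$ and $S_{f+\delta}$ has size $O(\operatorname{xc}(S)+n)$.

## 6 Conclusion and further research

The condition for optimality-equivalence in [3] involves only the behaviour of $f$ near zero. The size of $S_f$ depends on all angles. For tame $f$, a profile that increases and is strictly concave on an interval rules out small exact formulations. A decreasing part does no such harm for polytopes given by inequalities, but for polytopes given by vertices it rules out even approximations below $\bar f$.

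Several points remain open. We do not know whether the quadratic bound for type II is optimal, or whether $2^{m^\gamma}$ can be improved to $2^{\Omega(m)}$. Theorem 4.6 does not cover the case where $g\ge\bar f$ with equality somewhere. Both behaviours occur there, as is seen by taking $g=f$ equal to $\epsilon$ or to $\epsilon/(1+4\epsilon)$. Finally, our results concern the size of formulations. The running time of the cut selection rules proposed in [3] is a separate question.
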